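# Infinite divisibility of "fat tail" portfolios of correlated Weibull assets and the special role of the $\phi^3$ theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sornette, Simonetti and Andersen represent asset returns as signed powers $\mathrm{sign}(Y_i)|Y_i|^q$ of a nondegenerate centered Gaussian vector $Y$. This paper asks whether the return of a portfolio of such assets is infinitely divisible, that is, whether it can be the increment of a Lévy process. For $q=3$, we prove that all long portfolios are self-decomposable if and only if all partial correlations of $Y$ are nonnegative. Each of them is then distributed as a Brownian motion at an independent random time, whose law is a generalized gamma convolution. In the language of field theory, the ferromagnetic $i\phi^3$ model on any finite graph has the Stieltjes property, and its divergent Feynman series is summed by Padé approximants. This exponent is isolated: for every $q>0$ other than $1$ and $3$, some long portfolio with nonnegative partial correlations is not infinitely divisible. For $q=3$, positive ordinary correlations do not suffice.

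## 1 Introduction

A model of returns is usually calibrated at one time scale and used at others. With independent increments, longer horizons are reached by convolution. Shorter horizons, which are needed for intraday risk and continuous hedging, require convolution roots. Roots of all orders exist only if the calibrated law is infinitely divisible.

Sornette, Simonetti and Andersen [1999] describe daily returns by modified Weibull laws of exponent $c=2/q$, coupled through the "nonlinear" covariance matrix $V$ of their Gaussian transforms. They identify the characteristic function of a portfolio with the partition function of a $\phi^q$ theory with imaginary coupling, and they compute its cumulants by Feynman diagrams. They single out $q=3$ as the simplest fat-tailed case and as an empirically realistic one. They also study the convolution powers of a single Weibull law. Malevergne and Sornette [2003] later obtained tail asymptotics for portfolios. Whether the portfolio law has convolution roots does not seem to have been asked.

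For independent assets with $q\ge2$, it does, by classical results [Bondesson, 1992; Steutel and van Harn, 2004]. Recent work on powers of generalized gamma convolutions [Sjödin, 2026; Wang and Yin, 2026] concerns powers of one positive variable and does not cover dependent sums of signed variables. The closest result for dependent variables concerns squares. The vector $(Y_1^2,\dots,Y_N^2)$ is infinitely divisible if and only if, after changing the signs of some $Y_i$, the off-diagonal entries of $V^{-1}$ are nonpositive [Griffiths, 1984; Bapat, 1989]. That criterion rests on a determinantal formula which is not available for cubes.

The question also has a counterpart in physics. The energy levels of the quartic oscillator have a Stieltjes representation in the coupling and are the Padé sums of their perturbation series [Loeffel et al., 1969]. For the oscillator with potential $x^2+igx^3$, this property was observed numerically by Bender and Weniger [2001] and proved for all levels by Grecchi and Martinez [2013]. These proofs follow the zeros of solutions of an ordinary differential equation, and so concern one degree of freedom. For interacting lattice models, Zhu, Kökcü and Yang [2026] note that a general rigorous convergence theory for Padé approximants is lacking.

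We prove the Stieltjes property of the $i\phi^3$ theory for any finite number of variables with a positive definite ferromagnetic quadratic form, and we show that it characterizes these forms. The key idea is to continue the coupling to real values and to add a complex source. The phase of the partition function is then an increasing and convex function of the real part of the source. This follows from a closure property of Gaussian averaging, in the spirit of the proof of the Lee–Yang theorem by Lieb and Sokal [1981].

Section 2 defines the model and states the main result. Section 3 derives it from one inequality, which is proved in the two appendices. Section 4 gives the consequences for the cumulants. Section 5 treats other exponents and weaker conditions on the correlations, and section 6 concludes.

## 2 Divisibility of the portfolio distribution

### 2.1 Formulation of the problem

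Let $Y=(Y_1,\dots,Y_N)$ be centered Gaussian with positive definite covariance $V$. The scales of the assets are absorbed in $V$. With $[y]^q=\mathrm{sign}(y)|y|^q$, the portfolio return and its characteristic function are

$$S=\sum_{i=1}^N w_i[Y_i]^q,\qquad \hat P(k)=\mathrm E\,e^{ikS}.$$

The portfolio is *long* if all $w_i>0$. The normalization of the weights plays no role.

We call $V$ *ferromagnetic* if

$$(V^{-1})_{ij}\le0\qquad\text{for all }i\ne j .\tag{1}$$

This means that all partial correlations of $Y$ are nonnegative. It is the Gaussian form of multivariate total positivity [Karlin and Rinott, 1983], and it has been advocated for financial data by Agrawal, Roy and Uhler [2022].

A law is *self-decomposable* if, for each $0<b<1$, there is a characteristic function $\hat P_b$ such that $\hat P(k)=\hat P(bk)\hat P_b(k)$. Both $\hat P$ and $\hat P_b$ are then infinitely divisible [Sato, 1999, Proposition 15.5]. Both classes of laws are closed under scaling, convolution and weak limits. Since $S$ is symmetric, infinite divisibility implies $\hat P>0$.

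### 2.2 The case of uncorrelated assets

For $q\ge2$, the density of $[Y_i]^q$ is completely monotone on $(0,\infty)$. It is therefore a mixture of Laplace densities, and such mixtures are infinitely divisible [Steutel and van Harn, 2004]. For $q=3$, Gauss's multiplication formula shows that $Y_i^3$ is distributed as a multiple of $\sqrt{\gamma_{1/6}\gamma_{5/6}}\,Z$. Here the $\gamma_\alpha$ are gamma variables, $Z$ is normal, and the three are independent. Products of independent gamma variables are generalized gamma convolutions, that is, limits of sums of independent gamma variables [Bondesson, 1992]. This gives formula (2) below when $V$ is diagonal.

### 2.3 The general case of correlated assets

**Theorem 1.** *Let $q=3$ and let $V$ be positive definite. The following are equivalent.*

*(a) $V$ is ferromagnetic.*

*(b) For every long portfolio, there is a finite positive measure $U$ on $(0,\infty)$ such that*

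$$\hat P(k)=\exp\Big(-\int\log(1+xk^2)\,U(dx)\Big).\tag{2}$$

*(c) Every long portfolio is self-decomposable.*

*When these hold, $U$ has total mass $N/6$.*

The right-hand side of (2) is $\mathrm E\,e^{-k^2\tau}$, where $\tau$ is the generalized gamma convolution with $\mathrm E\,e^{-s\tau}=\exp(-\int\log(1+xs)\,U(dx))$. Thus $S$ has the law of $\sqrt{2\tau}\,Z$, a subordinated model of the kind proposed by Clark [1973]. The law at any horizon $t>0$ is obtained by replacing $U$ with $tU$.

## 3 Solution of the $\phi^3$ case

### 3.1 Continuation to complex coupling

Put $y_i=(3w_i)^{1/3}Y_i$. Then $S=\frac13\sum y_i^3$, and the inverse covariance of $y$ is

$$A_{ij}=(9w_iw_j)^{-1/3}(V^{-1})_{ij}.\tag{3}$$

For $\mathrm{Re}\,\zeta>0$, define

$$G(\zeta)=\int_{\mathbb R^N}\exp\Big(-\frac\zeta2\,x^{\mathsf T}Ax+\frac i3\sum_j x_j^3\Big)dx .\tag{4}$$

With $C_A=(2\pi)^{-N/2}\sqrt{\det A}$, a rescaling gives

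$$\hat P(k)=C_A\,\zeta^{N/2}G(\zeta),\qquad \zeta=k^{-2/3},\quad k>0.\tag{5}$$

The substitution $x=|\zeta|^{-1/2}t$ in (4) shows that

$$C_A\,\zeta^{N/2}G(\zeta)=1+O(|\zeta|^{-3/2})\qquad(\zeta\to\infty,\ |\arg\zeta|\le2\pi/5),\tag{6}$$

uniformly for $A$ in compact sets of positive definite matrices.

For $\zeta>0$, bend each line of integration into the two rays of arguments $\pi-\beta$ and $\beta$, with $\beta$ increasing from $0$ to $\pi/6$. For small angles, the quadratic term gives Gaussian decay and the cubic factor has modulus at most one. For angles bounded away from zero, the cubic term dominates. Cauchy's theorem therefore applies throughout. On the final contours, (4) is an entire function of $\zeta$, jointly continuous in $(\zeta,A)$.

On these contours, $\int e^{ix^3/3+itx}dx=2\pi\,\mathrm{Ai}(t)$. Since $\mathrm{Ai}''(0)=0$, we obtain

$$G(0)=(2\pi\mathrm{Ai}(0))^N\ne0,\qquad \frac{G'(0)}{G(0)}=\frac12\Big(\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}\Big)^2\sum_{i\ne j}A_{ij}.\tag{7}$$

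For $A=I$, the shift $x_j\to x_j-i\zeta/2$ gives

$$G(\zeta)=\big(2\pi e^{\zeta^3/12}\mathrm{Ai}(\zeta^2/4)\big)^N .\tag{8}$$

We shall study, as a function of $s=k^2=\zeta^{-3}$, the quantity

$$D(s)=-k\frac{d}{dk}\log\hat P(k)=\frac N3+\frac23\,\zeta\frac{G'(\zeta)}{G(\zeta)} .\tag{9}$$

The cut plane $s\notin(-\infty,0]$ corresponds to the sector $|\arg\zeta|<\pi/3$.

### 3.2 The edge of the sector

Let $\mathcal C$ be the contour that runs from $-\infty$ to $0$ and then to $e^{i\pi/3}\infty$. Introduce a source $h\in\mathbb C^N$ and set

$$F_A(h)=\int_{\mathcal C^N}\exp\Big(-\frac12y^{\mathsf T}Ay+\frac13\sum_jy_j^3+h\cdot y\Big)dy .\tag{10}$$

This function is entire. When $F_A(0)\neq0$, let $\langle\cdot\rangle$ denote the average against the complex weight in (10) at $h=0$, normalized by $F_A(0)$.

**Proposition 2.** *Let $A$ be positive definite with $A_{ij}\le0$ for $i\ne j$. Then $F_A(0)\ne0$ and $\mathrm{Im}\langle y^{\mathsf T}Ay\rangle\ge0$.*

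The proof is given in appendices A and B.

For $\zeta=ze^{i\pi/3}$ with $z>0$, the substitution $x=e^{-i\pi/6}y$ gives $G(\zeta)=e^{-iN\pi/6}F_{zA}(0)$. Apply Proposition 2 to $zA$. It shows that $G\neq0$ on this ray, and that $\zeta G'/G=-\frac12\langle y^{\mathsf T}(zA)y\rangle$ has nonpositive imaginary part there. Since $G(\bar\zeta)=\overline{G(\zeta)}$, condition (1) implies

$$G\ne0\ \text{ on }\ \arg\zeta=\pm\pi/3,\qquad \mathrm{Im}\,\frac{\zeta G'}{G}\ge0\ \text{ on }\ \arg\zeta=-\pi/3 .\tag{11}$$

### 3.3 Sufficiency of the ferromagnetic condition

Assume (a). The matrices $(1-\theta)I+\theta A$, for $0\le\theta\le1$, all satisfy the hypotheses of Proposition 2. By (7) and (11), the corresponding functions $G$ have no zero on the boundary of the sector. By (6), they have none in the sector beyond a radius independent of $\theta$. The argument principle shows that the number of zeros in the sector does not depend on $\theta$. At $\theta=0$ this number is zero, because the zeros of (8) are purely imaginary.

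Hence $D$ is holomorphic in the cut plane. It tends to $N/3$ as $s\to\infty$. It tends to $0$ as $s\to0$, by (6) and Cauchy's estimate. In particular it is bounded. It is real on $(0,\infty)$, and by (11) its boundary values on the upper side of the cut have nonnegative imaginary part. The maximum principle gives $\mathrm{Im}\,D\ge0$ in the upper half-plane. It follows that $D$ is nondecreasing, and hence nonnegative, on $(0,\infty)$.

A nonnegative function on $(0,\infty)$ with such a continuation has the form

$$D(s)=a+bs+\int_{(0,\infty)}\frac{s}{s+t}\,\sigma(dt),$$

with $a,b\ge0$ and $\sigma$ a positive measure [Schilling, Song and Vondraček, 2012, Theorem 6.2]. The two limits force $a=b=0$ and give $\sigma$ the mass $N/3$. Let $2U$ be the image of $\sigma$ under $t\mapsto1/t$. Then

$$D(s)=\int\frac{2xs}{1+xs}\,U(dx),\tag{12}$$

and integrating (9) from $k=0$ gives (2). This proves (b) and the value of the mass.

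The function $(1+xk^2)^{-\alpha}$ is the characteristic function of a difference of two independent gamma variables, which is self-decomposable. The law (2) is a weak limit of convolutions of such laws. Thus (b) implies (c).

### 3.4 Necessity of the ferromagnetic condition

Assume (c). For $0<b<1$, the function $(\hat P(k)/\hat P(bk))^{1/(1-b)}$ is a characteristic function. As $b\to1$, it converges to the continuous function $e^{-D(k^2)}$, which is therefore the characteristic function of a law $\nu$. Its limit at infinity is $e^{-N/3}$, so $\nu(\{0\})=e^{-N/3}$. For every $\epsilon>0$,

$$\int_0^\infty\big(e^{-D(k^2)}-e^{-N/3}\big)e^{-\epsilon k}dk=\int_{x\ne0}\frac{\epsilon}{\epsilon^2+x^2}\,\nu(dx)\ge0 .$$

Suppose that $\sum_{i\ne j}A_{ij}>0$. By (7) and (9), the bracket is then asymptotic to a negative multiple of $k^{-2/3}$, and the left side tends to $-\infty$ as $\epsilon\to0$. This is impossible. By (3), we conclude that

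$$\sum_{i\ne j}(w_iw_j)^{-1/3}(V^{-1})_{ij}\le0\qquad\text{for all positive weights.}$$

Fixing two weights and sending the others to infinity gives (1). Theorem 1 is proved. ∎

## 4 Cumulants and summation of the Feynman series

The cumulant series of $S$ diverges, and even the cube of one normal variable is not determined by its moments [Berg, 1988]. Under condition (1), the cumulants $c_{2r}$ nevertheless yield a convergent reconstruction of the law. We write $\lambda_{2r}=c_{2r}/c_2^r$ for the normalized cumulants.

**Corollary 3.** *Let $q=3$, let $V$ be ferromagnetic, and let the portfolio be long.*

*(i) The numbers $\mu_0=N/3$ and $\mu_r=c_{2r}/(2r-1)!$, $r\geq1$, are the moments of $2U$. In particular,*

$$\lambda_4\ge\frac{18}N,\qquad \lambda_6\ge\frac{10}3\lambda_4^2 .$$

*(ii) The $[n-1/n]$ Padé approximant of $\sum_{r\ge1}\mu_r(-s)^{r-1}$, which uses only $c_2,\dots,c_{4n}$, has the form $\sum_{j=1}^n2\alpha_jx_j/(1+x_js)$ with $\alpha_j,x_j>0$. As $n\to\infty$, it converges to $D(s)/s$ in the cut plane.*

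*(iii) The laws with characteristic functions $\prod_{j=1}^n(1+x_jk^2)^{-\alpha_j}$ converge weakly to the law of $S$.*

*Proof.* Since $S$ has all moments, the series in (ii) is the asymptotic expansion of $D(s)/s$ as $s\to0^+$. Comparing it with (12) order by order, and using monotone convergence, gives $\mu_r=2\int x^rU(dx)$. The two inequalities are $\mu_0\mu_2\ge\mu_1^2$ and $\mu_1\mu_3\ge\mu_2^2$.

On an open cone, $S$ exceeds a positive multiple of $|Y|^3$, so it has no exponential moment. Hence $U$ has unbounded support. The measure $xU(dx)$ therefore has an $n$-point Gauss quadrature $\sum_j\alpha_jx_j\delta_{x_j}$ for every $n$, with positive nodes and weights. This quadrature reproduces the moments of orders $0,\dots,2n-1$, which identifies the Padé approximant.

All cumulants are nonnegative, so $c_{2r}\le\mathrm E S^{2r}\le C^r(3r)!$. It follows that $\mu_r\le C_1^r\,r!$, and Carleman's condition $\sum_r\mu_{r+1}^{-1/(2r)}=\infty$ holds. Thus $xU(dx)$ is determined by its moments among measures on $[0,\infty)$, and the quadratures converge weakly to it. Testing against the bounded continuous functions $1/(1+xs)$ and $x^{-1}\log(1+xk^2)$ proves (ii) and (iii). ∎

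## 5 Other exponents and other correlations

**Theorem 4.** *(i) For every $q>0$ with $q\notin\{1,3\}$, there are a ferromagnetic $V$ and a long portfolio that is not infinitely divisible.*

*(ii) For $q=3$, there are a positive definite $V$ with positive entries and a long portfolio whose characteristic function takes a negative value.*

Since $q=1$ is the Gaussian case, Theorems 1 and 4 show that all long ferromagnetic portfolios are infinitely divisible exactly for the Weibull exponents $c=2$ and $c=2/3$.

### 5.1 One-factor portfolios

Let $g,\eta_1,\dots,\eta_n$ be independent standard normal variables. Set $Y_0=g$ and $Y_i=\beta g+\eta_i$. The inverse covariance is the matrix of the form $Y_0^2+\sum_i(Y_i-\beta Y_0)^2$, so (1) holds when $\beta>0$.

The function $m(t)=\mathrm E\big([t+\eta_1]^q\big)$ is smooth and odd, with $m'(0)=\mathrm E|\eta_1|^{q+1}>0$. Given $\lambda>0$, choose $w_i=\lambda/(n|\beta|m'(0))$ for $i\ge1$. Let $n\to\infty$, using the law of large numbers, and then let $\beta\to0^\pm$. We obtain

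$$S\longrightarrow w_0[g]^q\pm\lambda g\quad\text{in law.}\tag{13}$$

If (i) failed for some $q$, the variable $g+\epsilon[g]^q$ would thus be infinitely divisible for every $\epsilon>0$, with a positive characteristic function $p_\epsilon$. The next two subsections rule this out.

### 5.2 Exponents that are not odd integers

Expanding in $\epsilon$ gives

$$p_\epsilon(k)=e^{-k^2/2}-\epsilon k\,\mathrm E\big([g]^q\sin kg\big)+O(\epsilon^2k^2).$$

Rotate the half-line by $\pi/8$ in $\int_0^\infty t^qe^{ikt-t^2/2}dt$ and rescale by $k$. As $k\to\infty$, this yields

$$k\,\mathrm E\big([g]^q\sin kg\big)\sim\sqrt{2/\pi}\;\Gamma(q+1)\cos(\pi q/2)\,k^{-q},$$

where the constant is nonzero. Take $\epsilon=e^{-L}$ and let $L\to\infty$. Then

$$p_\epsilon(t\sqrt L)^{1/L}\longrightarrow\exp\big(-\min(t^2/2,1)\big)\qquad\text{for all real }t.$$

By infinite divisibility, the left side is a characteristic function, and hence so is its continuous limit. The limit is twice differentiable at $0$, so it must be twice differentiable everywhere. But it has a corner at $t=\sqrt2$, a contradiction.

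### 5.3 Odd integers $q\ge5$

Up to scale, $g+\epsilon g^q$ equals $T+T^q$, where $T=\sigma g$ and $\sigma^{q-1}=\epsilon$. Let $t(x)$ be the inverse of $t\mapsto t+t^q$. The density of $T+T^q$ is proportional to

$$\frac{e^{-t(x)^2/(2\sigma^2)}}{1+q\,t(x)^{q-1}} .$$

It is bounded and continuous and has a positive Fourier transform, so it is positive definite. Letting $\sigma\to\infty$ shows that $1/(1+q\,t(x)^{q-1})$ is a characteristic function. It equals $1+O(x^4)$ near $0$, so the corresponding variance is zero. But the function is not constant. This contradiction completes the proof of (i).

### 5.4 Positive correlations for $q=3$

The shift used for (8) gives

$$\mathrm E\,e^{i(g^3/3-\lambda g)}=\sqrt{2\pi}\,e^{1/12-\lambda/2}\mathrm{Ai}(1/4-\lambda),$$

which is negative for a suitable $\lambda>0$. By (13) with $\beta<0$, some long portfolio on a nondegenerate Gaussian vector $Y$ satisfies $\mathrm E\exp(i\sum_j w_jY_j^3)<0$.

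Let $Y_*$ be an independent standard normal variable. For large $L$, the variables $Y_*$ and $Y_j+LY_*$ have a positive definite covariance matrix with positive entries. Give their cubes the weights $W^3/3$ and $w_j$. The new portfolio satisfies

$$\hat P(1)=\int e^{iW^3t^3/3}\psi(t)\,dt,\qquad \psi(t)=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,\mathrm E\,e^{i\sum_j w_j(Y_j+Lt)^3}.$$

The function $\psi$ is in the Schwartz class, and $\psi(0)<0$. Write $\psi(t)=\int\tilde\psi(\omega)e^{i\omega t}d\omega$. As $W\to\infty$,

$$W\hat P(1)=2\pi\int\mathrm{Ai}(\omega/W)\,\tilde\psi(\omega)\,d\omega\longrightarrow2\pi\mathrm{Ai}(0)\psi(0)<0 .$$

This proves (ii). ∎

## 6 Conclusion

The Weibull exponent $c=2/3$ was originally singled out for its simplicity and its fit to data. It is also the only non-Gaussian exponent for which nonnegative partial correlations guarantee that every long portfolio can be embedded in a Lévy process. For these portfolios, the diagrammatic cumulants give a convergent sequence of explicit approximating laws.

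Several questions remain open.

- Condition (1) is necessary for all long portfolios to be self-decomposable. We have not determined the matrices $V$ for which they are all merely infinitely divisible.
- The counterexamples of section 5 are obtained by limits and give no bound on the number of assets needed.
- Nonzero means, and exponents that differ from asset to asset, have not been treated.

## APPENDIX A: Monotonicity and convexity of the phase under Gaussian averaging

Let $\mathbb H$ be the open upper half-plane. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

**Lemma 5.** *Let $f$ be holomorphic and zero-free on $\mathbb H$. Suppose that $\varphi=f'/f$ satisfies*

$$\mathrm{Im}\,\varphi\ge0,\qquad\mathrm{Im}\,\varphi'\ge0,\qquad|\varphi(h)|\le C(1+|h|)^{1/2},\qquad|\varphi'|\le C.\tag{14}$$

*Let $J$ be positive definite with nonnegative entries, and let $\xi_t$ be a Brownian motion in $\mathbb R^N$ with covariance $tJ$. For $0\le t\le1$, put*

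$$\Phi_t(h)=\mathrm E\prod_{j=1}^Nf(h_j+\xi_{t,j}).$$

*Then $\Phi_t$ has no zero in $\mathbb H^N$. Moreover, $u_t=\nabla\log\Phi_t$ satisfies $\mathrm{Im}\,u_t\ge0$, and $H_t=\nabla^2\log\Phi_t$ has a positive semidefinite imaginary part.*

The proof runs the heat flow backwards along a diffusion. For positive functions, this is the Doob–Föllmer process [see Bauerschmidt, Bodineau and Dagallier, 2024]. Here the drift is complex, as in the complex Langevin method [Parisi, 1983], and the signs of the entries of $J$ keep the process in $\mathbb H^N$.

By (14), $|f(h)|\le\exp(C(1+|h|)^{3/2})$, with a different constant. So $\Phi_t$ is holomorphic and solves $\partial_t\Phi=\frac12\sum J_{ab}\partial_a\partial_b\Phi$. Where $\Phi_t\ne0$, each ratio $Q_t=\partial_i\Phi_t/\Phi_t$ or $Q_t=\partial_i\partial_j\Phi_t/\Phi_t$ satisfies

$$\partial_tQ=\mathcal L_tQ,\qquad\mathcal L_t=\tfrac12\sum_{a,b}J_{ab}\partial_a\partial_b+(Ju_t)\cdot\nabla .\tag{15}$$

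For $h\in\mathbb H^N$ and $T\le1$, consider the equation

$$X_s=h+\xi_s+\int_0^sJu_{T-r}(X_r)\,dr,\qquad0\le s\le T.\tag{16}$$

If $\mathrm{Im}\,u_t\ge0$ for $t\le T$, then $\mathrm{Im}\,X_s$ is nondecreasing, because $\xi$ is real and $J$ has nonnegative entries.

### A.1 The bounded case

First replace (14) by the assumptions that $\varphi$ and $\varphi'$ are bounded and that $\mathrm{Im}\,\varphi\ge\epsilon>0$. Choose a bound $B$ for $|\nabla\Phi_0/\Phi_0|$ and $|\nabla^2\Phi_0/\Phi_0|$. Call a time $t$ *good* if, on $\mathbb H^N$, the function $\Phi_t$ is zero-free, obeys these same two bounds, and has $\mathrm{Im}\,u_t\ge\epsilon\mathbf 1$. The time $0$ is good.

Let $t$ be good and $x\in\mathbb R^N$. Then $|\Phi_t(h+x)|\le e^{B|x|}|\Phi_t(h)|$. Integrating along the segment shows that both $|\Phi_t(h+x)-\Phi_t(h)|$ and $|\nabla\Phi_t(h+x)-\nabla\Phi_t(h)|$ are at most $(e^{B|x|}-1)|\Phi_t(h)|$. Average over $x=\xi_\delta$ and put $\eta=\mathrm E\,e^{B|\xi_\delta|}-1$. This gives

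$$\Big|\frac{\Phi_{t+\delta}}{\Phi_t}-1\Big|\le\eta,\qquad\Big|\frac{\nabla\Phi_{t+\delta}}{\Phi_t}-u_t\Big|\le\eta,\qquad\Big|\frac{\nabla^2\Phi_{t+\delta}}{\Phi_t}\Big|\le B(1+\eta).$$

Hence there is $\delta_0>0$, depending only on $B$, $\epsilon$ and $J$, with the following property. On the time interval $[t,t+\delta_0]$, the function $\Phi$ is zero-free, the ratios $Q$ are uniformly bounded, and $\mathrm{Im}\,u\ge0$.

Now suppose that all times in $[0,t]$ are good, and let $T\le t+\delta_0$. The drift in (16) is bounded and Lipschitz on $\mathbb H^N$, so (16) has a unique solution, which stays in $\mathbb H^N$. By (15) and Itô's formula, $Q_{T-s}(X_s)$ is a bounded martingale. Therefore

$$Q_T(h)=\mathrm E\,Q_0(X_T),$$

and $T$ is good. By induction, all times in $[0,1]$ are good.

We also need a bound that does not involve $B$ or $\epsilon$. Suppose that $|u_0(h)|^2\le C_1(1+|h|)$ on $\mathbb H^N$, and put $m=\mathrm E|u_0(X_T)|$. The martingale property gives $\mathrm E|u_{T-s}(X_s)|\le m$. By (16),

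$$m^2\le C_1(1+\mathrm E|X_T|)\le C_1\big(1+|h|+\mathrm E|\xi_1|+\|J\|m\big).$$

Since $|u_T(h)|\le m$, it follows that

$$|u_T(h)|\le C_2(1+|h|)^{1/2},\tag{17}$$

where $C_2$ depends only on $C_1$ and $J$.

### A.2 Removal of the boundedness assumption

Assume (14). For $0<\epsilon\le1$, define

$$\varphi_\epsilon=\frac{\varphi}{1-i\epsilon\varphi}+i\epsilon,\qquad f_\epsilon(h)=f(i)\exp\int_i^h\varphi_\epsilon .$$

We have $|1-i\epsilon\varphi|\ge\max(1,\epsilon|\varphi|)$, and the fraction has nonnegative imaginary part. So section A.1 applies to $f_\epsilon$. Also $|\varphi_\epsilon|\le|\varphi|+1$, so (17) and the growth bound on $f_\epsilon$ hold uniformly in $\epsilon$. By dominated convergence, the corresponding averages converge locally uniformly to $\Phi_t$.

The function $\Phi_t$ is not identically zero. Indeed, for $t>0$, up to a nonvanishing factor and a linear change of variable, $x\mapsto\Phi_t(i\mathbf 1+x)$ is the two-sided Laplace transform of the nonzero function $\Phi_0(i\mathbf 1+y)e^{-y^{\mathsf T}J^{-1}y/(2t)}$. By Hurwitz's theorem, $\Phi_t$ is zero-free. The inequality $\mathrm{Im}\,u_t\ge0$ and the bound (17) pass to the limit.

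### A.3 Convexity

Fix $h\in\mathbb H^N$ and $T\le1$. On the set $\{x:\mathrm{Im}\,x\ge\mathrm{Im}\,h\}$, Cauchy's estimates and (17) give $|H_t(x)|\le C(1+|x|)^{1/2}$. The drift in (16) is thus locally Lipschitz and of sublinear growth. The solution exists on $[0,T]$, stays in this set, and satisfies $|X_s|\le C(1+\xi^*)$, where $\xi^*=\sup_{s\le1}|\xi_s|$.

Differentiating (15) for $u$ gives $\partial_tH=\mathcal L_tH+HJH$. Write $H_{T-s}(X_s)=R_s+iK_s$, with $R_s$ and $K_s$ real and symmetric. Itô's formula yields

$$dK_s=-(R_sJK_s+K_sJR_s)\,ds+d(\text{local martingale}).$$

Let the real matrix $M_s$ solve $\dot M_s=JR_sM_s$ with $M_0=I$. The drift terms in $M_s^{\mathsf T}K_sM_s$ cancel, so this process is a local martingale. It is dominated by the integrable variable $e^{C(1+\xi^*)}$, so it is a martingale. Hence

$$\mathrm{Im}\,H_T(h)=\mathrm E\Big[M_T^{\mathsf T}\,\mathrm{diag}\big(\mathrm{Im}\,\varphi'(X_{T,j})\big)\,M_T\Big].$$

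The right side is positive semidefinite by (14). Lemma 5 is proved. ∎

## APPENDIX B: Proof of Proposition 2

### B.1 A single asset

We use standard facts about Airy functions from [DLMF, chapter 9]. The substitution $y=e^{i\pi/6}x$ and the connection formula give

$$f_0(h):=\int_{\mathcal C}e^{y^3/3+hy}dy=2\pi e^{i\pi/6}\mathrm{Ai}(e^{-i\pi/3}h)=\pi\big(\mathrm{Bi}(-h)+i\,\mathrm{Ai}(-h)\big).$$

The zeros of $\mathrm{Ai}$ are negative, so $f_0$ has no zero in the closed upper half-plane. Put $\varphi_0=f_0'/f_0$. The asymptotic expansions of $\mathrm{Ai}$ and $\mathrm{Ai}'$ give, uniformly as $h\to\infty$ in that half-plane,

$$\varphi_0(h)=ih^{1/2}+O(|h|^{-1}),\qquad\varphi_0'(h)=-h-\varphi_0(h)^2=O(|h|^{-1/2}).\tag{18}$$

For real $h$, the Wronskian relation and [DLMF, 9.11.4] give

$$\frac1{\pi\,\mathrm{Im}\,\varphi_0(h)}=\mathrm{Ai}^2(-h)+\mathrm{Bi}^2(-h)=\pi^{-3/2}\int_0^\infty t^{-1/2}e^{-ht-t^3/12}dt .$$

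The right side is positive and decreasing in $h$. Thus $\mathrm{Im}\,\varphi_0$ and $\mathrm{Im}\,\varphi_0'$ are positive on the real axis. By (18), both have nonnegative lower limits at infinity. The maximum principle shows that they are nonnegative on $\mathbb H$. So $f_0$ satisfies (14).

For real $a$, the shift $y\to y+a/2$ gives

$$f(h):=\int_{\mathcal C}e^{y^3/3-ay^2/2+hy}dy=e^{ah/2-a^3/12}f_0(h-a^2/4).$$

Hence $f$ satisfies (14) as well.

### B.2 Several assets

Write $A=aI-J$, with $a$ larger than the largest eigenvalue of $A$. Then $J$ is positive definite with nonnegative entries. Since $e^{y^{\mathsf T}Jy/2}=\mathrm E\,e^{\xi_1\cdot y}$, Fubini's theorem gives $F_A=\Phi_1$, in the notation of Lemma 5.

By that lemma, for $t>0$,

$$\frac d{dt}\log|F_A(it\mathbf 1)|=-\sum_j\mathrm{Im}\,(\partial_j\log F_A)(it\mathbf 1)\le0 .$$

Therefore $|F_A(0)|\ge|F_A(i\mathbf 1)|>0$, which is the first assertion of Proposition 2.

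The inequalities of Lemma 5 now extend to $h=0$ by continuity. Write

$$\langle y\rangle=r+iv,\qquad K_{ij}=\mathrm{Im}\big(\langle y_iy_j\rangle-\langle y_i\rangle\langle y_j\rangle\big),$$

with $r$ and $v$ real. Then $v\ge0$, the matrix $K$ is positive semidefinite, and

$$\mathrm{Im}\langle y^{\mathsf T}Ay\rangle=\mathrm{tr}(AK)+2r^{\mathsf T}Av .\tag{19}$$

### B.3 The sign of the quadratic term

Integration by parts in (10) gives $\langle y_j^2\rangle=(A\langle y\rangle)_j$. Its imaginary part reads

$$(Av)_j=2r_jv_j+K_{jj}.\tag{20}$$

If $v_j=0$, the left side is nonpositive, so $(Av)_j=K_{jj}=0$. The $j$th row and column of $K$ then vanish, and the index $j$ contributes nothing to (19). Deleting such indices, we may assume that all $v_j>0$.

Put $d_j=(Av)_j/v_j$. By (20), $2r_j=d_j-K_{jj}/v_j$. Substituting this into (19) gives

$$\mathrm{Im}\langle y^{\mathsf T}Ay\rangle=\sum_jd_j^2v_j+\mathrm{tr}\big[(A-\mathrm{diag}\,d)K\big].\tag{21}$$

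For every real vector $x$,

$$x^{\mathsf T}(A-\mathrm{diag}\,d)\,x=\sum_{i<j}(-A_{ij})\,v_iv_j\Big(\frac{x_i}{v_i}-\frac{x_j}{v_j}\Big)^2\ge0 .$$

The trace in (21) is thus that of a product of two positive semidefinite matrices. Both terms of (21) are nonnegative, and Proposition 2 is proved. ∎

## REFERENCES

R. Agrawal, U. Roy and C. Uhler, Covariance matrix estimation under total positivity for portfolio selection, J. Financial Econometrics 20, 367–389 (2022).

R.B. Bapat, Infinite divisibility of multivariate gamma distributions and M-matrices, Sankhyā A 51, 73–78 (1989).

R. Bauerschmidt, T. Bodineau and B. Dagallier, Stochastic dynamics and the Polchinski equation: an introduction, Probability Surveys 21, 200–290 (2024).

C.M. Bender and E.J. Weniger, Numerical evidence that the perturbation expansion for a non-Hermitian PT-symmetric Hamiltonian is Stieltjes, J. Math. Phys. 42, 2167–2183 (2001).

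C. Berg, The cube of a normal distribution is indeterminate, Ann. Probab. 16, 910–913 (1988).

L. Bondesson, Generalized gamma convolutions and related classes of distributions and densities, Lecture Notes in Statistics 76 (Springer, 1992).

P.K. Clark, A subordinated stochastic process model with finite variance for speculative prices, Econometrica 41, 135–155 (1973).

DLMF, NIST Digital Library of Mathematical Functions, dlmf.nist.gov.

V. Grecchi and A. Martinez, The spectrum of the cubic oscillator, Commun. Math. Phys. 319, 479–500 (2013).

R.C. Griffiths, Characterization of infinitely divisible multivariate gamma distributions, J. Multivariate Analysis 15, 13–20 (1984).

S. Karlin and Y. Rinott, M-matrices as covariance matrices of multinormal distributions, Linear Algebra Appl. 52/53, 419–438 (1983).

E.H. Lieb and A.D. Sokal, A general Lee–Yang theorem for one-component and multicomponent ferromagnets, Commun. Math. Phys. 80, 153–179 (1981).

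J.J. Loeffel, A. Martin, B. Simon and A.S. Wightman, Padé approximants and the anharmonic oscillator, Phys. Lett. B 30, 656–658 (1969).

Y. Malevergne and D. Sornette, VaR-efficient portfolios for a class of super- and sub-exponentially decaying assets return distributions, arXiv:physics/0301009 (2003).

G. Parisi, On complex probabilities, Phys. Lett. B 131, 393–395 (1983).

K. Sato, Lévy processes and infinitely divisible distributions (Cambridge University Press, 1999).

R.L. Schilling, R. Song and Z. Vondraček, Bernstein functions, 2nd ed. (De Gruyter, 2012).

T. Sjödin, The power problem for generalized gamma convolutions (GGC) and related questions, arXiv:2601.04038 (2026).

D. Sornette, P. Simonetti and J.V. Andersen, "Nonlinear" covariance matrix and portfolio theory for non-Gaussian multivariate distributions, arXiv:cond-mat/9903203 (1999).

F.W. Steutel and K. van Harn, Infinite divisibility of probability distributions on the real line (Marcel Dekker, 2004).

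M. Wang and S. Yin, Powers of generalized gamma convolutions, arXiv:2609.26558 (2026).

Y. Zhu, E. Kökcü and C. Yang, Strong-coupling expansion and two-point Padé approximation for lattice $\phi^4$ field theory, arXiv:2604.00525 (2026).
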